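# ON TIGHT COUPLINGS AND WEIGHTED $L_p$ APPROXIMATIONS OF UNIFORM EMPIRICAL AND QUANTILE PROCESSES

Claude

*Autonomous unpublished manuscript*

*Each of the uniform empirical and quantile processes can be coupled with a Brownian bridge so that, at every point, the error exceeds $xn^{-1/2}$ with probability $O(x^{-1}(\log x)^{-1/2})$, uniformly in $n$. Here $O$ cannot be replaced by $o$. The rate $n^{-1/2}$ is attainable in $L_p[0,1]$ exactly when $p<1$. For the empirical process it is compatible with the Komlós–Major–Tusnády inequality exactly when $p\le 1/2$. Exact orders of mean errors are also found for doubling weights on trimmed intervals.*

**1. Introduction.** Let $U_{1,n}\le\cdots\le U_{n,n}$ be the ordered values of a uniform-$(0,1)$ sample of size $n\ge2$, and let $E_n$ be its empirical distribution function. Put $U_n(0)=0$ and $U_n(s)=U_{\lceil ns\rceil,n}$ for $0<s\le1$. We write $Z_n$ for either of the processes

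$$e_n(s)=n^{1/2}(E_n(s)-s),\qquad u_n(s)=n^{1/2}(s-U_n(s)).$$

A *coupling* is a joint law of $Z_n$ and a Brownian bridge $B_n$. Its normalized error is

$$D_n(s)=n^{1/2}(Z_n(s)-B_n(s)),\qquad 0\le s\le1 .$$

Couplings are chosen separately for each $n$ and for each of the two processes.

M. Csörgő and Horváth (1988) derived the limit laws of $\int|Z_n|^p/q$ for $1\le p<\infty$. In the Gaussian cases they did so by estimating

$$\int|Z_n(s)-B_n(s)|^p/q(s)\,ds\quad\text{and}\quad\int\big||Z_n(s)|^p-|B_n(s)|^p\big|/q(s)\,ds\tag{1.1}$$

with the weighted approximation of M. Csörgő, S. Csörgő, Horváth and Mason (1986). The exact condition on $q$ for convergence to the Brownian integral was later found by M. Csörgő, Horváth and Shao (1993). We ask how small the quantities (1.1) can be made when the coupling is free.

In the supremum norm the best order is known. Komlós, Major and Tusnády (1975) constructed a coupling of $e_n$ with

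$$P\Big\{\sup_s|D_n(s)|>C_1\log n+x\Big\}\le C_2e^{-C_3x},\qquad x\ge0,\tag{1.2}$$

and $\log n$ cannot be reduced. See M. Csörgő and Révész (1978) for $u_n$, and Mason and van Zwet (1987) for a refinement near the endpoints. At a given point, the dyadic scheme behind (1.2) adds about $\log n$ orthogonal errors, which gives the bound $D_n(s)=O_P((\log n)^{1/2})$. A quantile transformation gives $D_n(s)=O_P(1)$ at one prescribed $s$; sharp one-dimensional inequalities are in Carter and Pollard (2004) and Laha and Austern (2026). We know of no earlier coupling whose errors are tight uniformly in $s$.

We construct one, with

$$\sup_n\sup_sP\{|D_n(s)|>x\}\le\frac{C}{x(\log x)^{1/2}},\qquad x\ge2.$$

We also prove that every coupling satisfies $E\int_0^1(|D_n(s)|\wedge x)\,ds\ge c(\log x)^{1/2}$ for large $x\le n$. Within a wide class of tail bounds this is the only obstruction. In particular, the range $p\ge1$ of M. Csörgő and Horváth (1988) is exactly the range in which $L_p$ approximation must lose a logarithm.

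The construction adds a feedback term to the Gaussian coefficients of the dyadic scheme. The Gaussian law is then restored at the price of rare large errors. The idea of paying for a feedback in total variation comes from the ergodic theory of Markov processes; see Butkovsky, Kulik and Scheutzow (2020). The lower bound uses a multiscale Lipschitz functional, in the spirit of Ajtai, Komlós and Tusnády (1984), built from the complex Riesz product of Halász (1981). Discrepancy methods were applied to multivariate coupling lower bounds by Beck (1985).

Section 2 contains the statements, Section 3 the auxiliary results, and Section 4 the proofs.

**2. Results.** Positive constants $c,C$ are absolute unless stated otherwise, and $\operatorname{av}_Af=|A|^{-1}\int_Af$. Put

$$\lambda(x)=(1+\log x)^{1/2},\qquad x\ge1.$$

For $0<\delta<1$, let $\mathcal G_\delta$ be the class of functions $G$ on $[1,\infty)$ such that $G(1)=1$, $x^\delta G(x)$ is nonincreasing, and $x^2G(x)$ is nondecreasing. Write $\Gamma(x)=1+\int_1^xG(y)\,dy$.

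THEOREM 2.1. *Let $G\in\mathcal G_\delta$, $1\le H\le n$ and $a>0$, and assume*

$$\Gamma(x\wedge H)\ge a\lambda(x),\qquad 1\le x\le n.\tag{2.1}$$

*Then there is a coupling with*

$$\sup_sP\{|D_n(s)|>x\}\le C(a,\delta)\,G(x),\qquad x\ge1.\tag{2.2}$$

*If $Z_n=e_n$, the same coupling satisfies*

$$P\Big\{\sup_s|D_n(s)|>10H+C\log n+x\Big\}\le Ce^{-cx},\qquad x\ge0.\tag{2.3}$$

THEOREM 2.2. *For every coupling, every interval $A\subset[0,1]$ and $1\le x\le n|A|$,*

$$P\{\operatorname{av}_A(|D_n|\wedge x)<c\lambda(x)\}\le C/\lambda(x).\tag{2.4}$$

Together these theorems describe the attainable tails.

COROLLARY 2.1. (i) *There are couplings with*

$$\sup_n\sup_sP\{|D_n(s)|>x\}\le C/(x\lambda(x)),\qquad x\ge1.\tag{2.5}$$

*No sequence of couplings has $\limsup_n\sup_sP\{|D_n(s)|>x\}=o(1/(x\lambda(x)))$ as $x\to\infty$.*

(ii) *Let $G\in\mathcal G_\delta$. Couplings with $\sup_n\sup_sP\{|D_n(s)|>x\}=O(G(x))$ exist if and only if $\liminf_{x\to\infty}\Gamma(x)/\lambda(x)>0$.*

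REMARK 2.1. By Fubini's theorem, the coupling in (2.5) satisfies

$$E\int_{1/n}^{1-1/n}\frac{|Z_n(s)-B_n(s)|^p}{q(s)}\,ds\le C(p)\,n^{-p/2}\int_{1/n}^{1-1/n}\frac{ds}{q(s)}$$

for all $0<p<1$ and all positive measurable $q$ at once. For $e_n$ this order is the best possible for every $q$. Indeed, $|D_n(s)|$ is at least the distance of $ns+n^{1/2}B_n(s)$ from the integers. This normal variable has variance at least $1/2$, so its density modulo 1 is at most $1+\pi^{-1/2}<2$. Hence $P\{|D_n(s)|>1/8\}\ge1/2$.

Next let $\phi$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\phi(0)=0$. Define

$$\Lambda_\phi(x)=\phi(1)+\int_1^x\frac{\phi'(y)}{y\lambda(y)}\,dy,\qquad 1\le x\le\infty.$$

We consider positive measurable weights with the doubling property

$$q(s)\le\kappa q(t)\quad\text{for } s,t\in(0,1/2],\ \ 1/4\le s/t\le4.\tag{2.6}$$

Every positive continuous $q$ on $(0,1/2]$ that varies regularly at zero satisfies (2.6) for some $\kappa$. Below, $k_0$ is a large absolute constant and infima are taken over all couplings.

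THEOREM 2.3. *Assume* (2.6) *and $k_0\le k\le n/4$. Then*

$$\inf E\int_{k/n}^{1/2}\frac{\phi(|D_n(s)|)}{q(s)}\,ds\asymp\int_{k/n}^{1/2}\frac{\Lambda_\phi(ns)}{q(s)}\,ds,\tag{2.7}$$

*with constants depending only on $\kappa$. The coupling in* (2.5) *attains this order for all $\phi$, $q$ and $k$.*

COROLLARY 2.2. *If $\Lambda_\phi(\infty)<\infty$, the couplings in* (2.5) *satisfy $\sup_nE\int_0^1\phi(|D_n|)<\infty$. If $\Lambda_\phi(\infty)=\infty$, then $\int_0^1\phi(|D_n|)\to_P\infty$ for every sequence of couplings.*

For example, if $\phi'(y)=(\log y)^{-\gamma}$ for large $y$, with $\gamma\ge0$, the cost can be kept bounded if and only if $\gamma>1/2$. By Theorem 2.2 and Jensen's inequality, for $p\ge1$ the $L_p$ norm of $Z_n-B_n$ is at least $c(n^{-1}\log n)^{1/2}$ with probability tending to one.

A second threshold appears if the optimal supremum rate must be kept.

THEOREM 2.4. *Let $Z_n=e_n$. There are couplings that satisfy* (1.2) *with absolute constants and, for every $0<p<1$,*

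$$\sup_sE|D_n(s)|^p\le C(p)(\log n)^{(p-1/2)_+}.\tag{2.8}$$

*Conversely, if a sequence of couplings has $\sup_s|D_n(s)|=O_P(\log n)$, then for $0<p<1$,*

$$(\log n)^{(p-1/2)_+}\Big/\int_0^1|D_n(s)|^p\,ds=O_P(1).\tag{2.9}$$

Our last result concerns the second quantity in (1.1).

THEOREM 2.5. *Let $1\le p<\infty$, and assume* (2.6) *and $k_0\le k\le n/4$. Then*

$$\inf E\int_{k/n}^{1/2}\frac{\big||Z_n(s)|^p-|B_n(s)|^p\big|}{q(s)}\,ds\asymp n^{-1/2}\int_{k/n}^{1/2}\frac{s^{(p-1)/2}\lambda(ns)}{q(s)}\,ds,\tag{2.10}$$

*with constants depending only on $p$ and $\kappa$.*

REMARK 2.2. For the critical weight $q(s)=(s(1-s))^{p/2+1}$, Theorem 2.3 of M. Csörgő and Horváth (1988) bounds the random integral in (2.10) by $O_P(1)$. By (2.10), its least possible mean has exact order $(k^{-1}\log k)^{1/2}$. The upper bound in (2.10) is a routine consequence of the dyadic scheme. The content of the theorem is the lower bound.

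**3. Tools and background.** We treat both processes through a random measure $M$ on $(0,1]$ of total mass $N$.

In the *empirical case*, $N=n$, $\varepsilon=1$, and $M$ has a unit mass at each observation. Here $S$ denotes a Poisson process of rate one.

In the *quantile case*, $N=n+1$, $\varepsilon=-1$, and $S$ is the standard gamma process. We take $M(0,s]=NS(Ns)/S(N)$ and realize the order statistics as $U_{i,n}=M(0,i/N]/N$.

Put

$$X(s)=M(0,s]-Ns,\qquad Y(s)=\varepsilon N^{1/2}B_n(s),\qquad \tilde S(t)=S(t)-t .$$

A joint law of $X$ and $Y$ defines a coupling. Every coupling arises in this way, since $M$ can be drawn from its conditional law given $Z_n$. In both cases $EM(I)=N|I|$ and $\operatorname{Var}M(I)\le N|I|$ for intervals $I$. Writing $\|\cdot\|_r$ for the norm of $L_r(P)$, we have

$$\|\varepsilon n^{1/2}Z_n(s)-X(s)\|_2\le4,\qquad\|\varepsilon n^{1/2}B_n(s)-Y(s)\|_2\le1.\tag{3.1}$$

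In the quantile case the first bound follows from

$$-n^{1/2}u_n(s)=(n/N)X(i/N)+n(i/N-s),\qquad i=\lceil ns\rceil,$$

because $|i/N-s|\le1/n$.

Extend $X$ and $Y$ with period 1. Their increments are exchangeable, so for every fixed $t$,

$$X(\cdot+t)-X(t)=_{\mathscr D}X,\qquad Y(\cdot+t)-Y(t)=_{\mathscr D}Y.\tag{3.2}$$

We now recall the dyadic scheme. Let $J=\lfloor\log_2N\rfloor$. A dyadic interval $I\subset(0,1]$ has *level* $j\le J$ if $|I|=2^{j-J}$. Put

$$m_j=N2^{j-J}\in[2^j,2^{j+1}),\qquad\sigma_j=m_j^{1/2}/2 .$$

Let $I^-$ be the left half of $I$, and let $\tau_I$ be the tent function of height 1 over $I$. If the $\xi_I$ are independent standard normal variables, then

$$Y^0=\sum_{j\le J}\sigma_j\sum_{I\text{ of level }j}\xi_I\tau_I$$

is $N^{1/2}$ times a Brownian bridge. The coefficient of $\tau_I$ in the dyadic interpolations of $X$ is $b_I=M(I^-)-M(I)/2$.

We generate $M$ from the top level downwards. In the empirical case, $M(I^-)$ is the quantile transform of $\xi_I$ to the binomial $(M(I),1/2)$ law. In the quantile case, let $\rho_I^2$ be $\xi_I^2$ plus an independent chi-square variable with $m_j$ degrees of freedom, and let $t_I=\xi_I/\rho_I$. Then $t_I$ is independent of $\rho_I$, and $(1+t_I)/2$ has the beta $(m_j/2,m_j/2)$ law. We set $M(I^-)=M(I)(1+t_I)/2$. In both cases $M$ has the required distribution.

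The following facts are Tusnády's inequality and the theorem of Komlós, Major and Tusnády (1975). Complete proofs, for this construction, are in Bretagnolle and Massart (1989).

THEOREM 3.1. *In the empirical case, $|b_I-M(I)^{1/2}\xi_I/2|\le1+\xi_I^2/8$, and* (1.2) *holds with $X-Y^0$ in place of $D_n$.*

Let $\mathcal F_j$ be generated by the independent variables attached to intervals of level greater than $j$. For $I$ of level $j$, put $\Delta_I=b_I-\sigma_j\xi_I$.

LEMMA 3.1. *For $I$ of level $j$, we have $E(\Delta_I\mid\mathcal F_j)=0$ and $E\Delta_I^2\le4$.*

PROOF. The first claim follows from symmetry. Write $m=m_j$. In the empirical case,

$$\|M(I)^{1/2}-m^{1/2}\|_2\le m^{-1/2}\|M(I)-m\|_2\le1,$$

so Theorem 3.1 gives $\|\Delta_I\|_2\le1+3^{1/2}/8+1/2<2$. In the quantile case,

$$2\Delta_I=(M(I)-m)t_I+m^{1/2}(m^{1/2}-\rho_I)t_I .$$

Here $Et_I^2=1/(m+1)$ and $mE(m^{1/2}-\rho_I)^2\le E(m-\rho_I^2)^2=2m+3$. By independence, $2\|\Delta_I\|_2\le1+3^{1/2}$. □

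The next lemma is a bounded variant of the layered shift coupling of Wilson (2000).

LEMMA 3.2. *Let $\xi$ be standard normal and let $\omega$ be an independent uniform-$(0,1)$ variable. There is a measurable function $f$ such that, for every real $\theta$, the variable $\zeta=f(\xi,\omega,\theta)$ is standard normal and*

$$|\zeta-\xi|\le2,\qquad P\{\zeta\ne\xi+\theta\}\le|\theta|.$$

PROOF. Put $\rho=(\xi^2-2\log\omega)^{1/2}$. The density of $(\xi,\rho)$ is $(2\pi)^{-1/2}\rho e^{-\rho^2/2}$ on $|\xi|<\rho$. Thus, given $\rho$, the variable $\xi$ is uniform on $[-\rho,\rho)$. Also $E\rho^{-1}=(2/\pi)^{1/2}<1$.

Cut $[-\rho,\rho)$ into $\lceil\rho\rceil$ intervals of length $d=2\rho/\lceil\rho\rceil\le2$. Let $\zeta$ be the point of the interval containing $\xi$ that is congruent to $\xi+\theta$ modulo $d$. This map preserves the conditional uniform law. Finally,

$$P\{\zeta\ne\xi+\theta\}\le|\theta|Ed^{-1}\le|\theta|(1+E\rho^{-1})/2\le|\theta|.\qquad\square$$

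The lower bounds rest on a functional that detects the skewness of $\tilde S$ on many scales at once.

LEMMA 3.3. *Let $K\ge K_0$ be an integer, where $K_0$ is an absolute constant, and let $l=2^K$. There is an odd functional $F$ on $L_1[0,l]$, unchanged by adding constants to its argument, such that*

$$|F|\le7l^{1/2},\qquad|F(f)-F(g)|\le8\operatorname{av}_{[0,l]}|f-g|,\qquad EF(\tilde S)\ge cK^{1/2}.$$

PROOF. In this proof $I$ and $I'$ range over the dyadic subintervals of $[0,l)$ of lengths $2,4,\dots,2^K$. Let $h_I$ equal $-1$ on the left half of $I$, $1$ on the right half, and $0$ elsewhere. Put $\alpha=K^{-1/2}/5$. For a real vector $y=(y_I)$, define

$$\Pi_I(y)=\prod_{I'\supsetneq I}\big(1+i\alpha h_{I'}(I)\cos y_{I'}\big),\qquad\Phi(y)=-\frac\alpha l\sum_I|I|^{3/2}\sin y_I\,\operatorname{Re}\Pi_I(y),$$

where $h_{I'}(I)$ is the value of $h_{I'}$ on $I$. Set

$$F(f)=\Phi(y(f)),\qquad y_I(f)=|I|^{-3/2}\int fh_I.$$

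Any product of at most $K$ factors of the above kind has modulus at most $(1+\alpha^2)^{K/2}<2$. Hence $|\Pi_I|\le2$, and every partial derivative of $\Pi_I$ of positive order is bounded by $2\alpha$. The functional $F$ is odd and ignores constants, and $|F|\le2\sum_{j\le K}2^{j/2}\le7l^{1/2}$.

The derivative of $F$ in the direction $g$ is $-\operatorname{av}_{[0,l]}\big(g(\psi_1+\psi_2)\big)$, where

$$\psi_1=\alpha\sum_Ih_I\cos y_I\operatorname{Re}\Pi_I=\operatorname{Im}\prod_I(1+i\alpha h_I\cos y_I),$$

$$\psi_2=\alpha\sum_{I'}h_{I'}\sum_{I\subsetneq I'}(|I|/|I'|)^{3/2}\sin y_I\operatorname{Re}\frac{\partial\Pi_I}{\partial y_{I'}}.$$

The second expression for $\psi_1$ comes from telescoping the product, and it shows that $|\psi_1|\le2$. Since $\sum_{I\subsetneq I'}(|I|/|I'|)^{3/2}<3$, we also have $|\psi_2|\le6\alpha^2K\le6$. This proves the Lipschitz bound.

It remains to estimate the mean. Put $k_I(t)=|I|^{-3/2}\int_t^lh_I$ and $\bar k_I=\sum_{I'\supseteq I}k_{I'}$. The function $k_I$ is a tent over $I$ of height $|I|^{-1/2}/2$. Direct integration and Minkowski's inequality give

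$$\int k_I^2=\frac1{12},\qquad\int k_I^3=\frac{|I|^{-1/2}}{32},\qquad\bar k_I\le2|I|^{-1/2},\qquad\int\bar k_I^3\le C|I|^{-1/2}.\tag{3.3}$$

Write $k(t)=(k_I(t))$ and $\nabla_t=\sum_Ik_I(t)\,\partial/\partial y_I$. The Lévy measure $\nu$ of $S$ is $\delta_1$ or $z^{-1}e^{-z}dz$ on $(0,\infty)$. Its second moment is 1, and its third and fourth moments lie in $[1,6]$.

Let $W$ be a standard Wiener process. The vectors $y(\tilde S)=\int k\,d\tilde S$ and $y(W)=\int k\,dW$ have the laws, at time 1, of Lévy processes with generators

$$\int_0^l\!\!\int\{\Phi(y+zk(t))-\Phi(y)-z\nabla_t\Phi(y)\}\,\nu(dz)\,dt\quad\text{and}\quad\frac12\int_0^l\nabla_t^2\Phi(y)\,dt .$$

Take these Lévy processes independent. Let $y^u$ be the sum of the first at time $u$ and the second at time $1-u$. Then $E(y_I^u)^2=1/12$, and $E\Phi(y^0)=0$ because $\Phi$ is odd. Since $\Phi$ is a trigonometric polynomial, we may differentiate $E\Phi(y^u)$ in $u$. Taylor's formula then yields

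$$EF(\tilde S)=\int_0^1\!du\int_0^1\!\frac{(1-v)^2}2\,dv\int z^3\,\nu(dz)\;E\int_0^l\nabla_t^3\Phi(y^u+vzk(t))\,dt.\tag{3.4}$$

By Leibniz's rule, everywhere in $y$,

$$\big|\nabla_t^3(-\sin y_I\operatorname{Re}\Pi_I)-k_I^3(t)\cos y_I\operatorname{Re}\Pi_I\big|\le2\alpha\bar k_I^3(t),$$

and $|\nabla_t(\cos y_I\operatorname{Re}\Pi_I)|\le2\bar k_I(t)$. With (3.3) this gives

$$\int_0^l\nabla_t^3\Phi(y+vzk(t))\,dt\ge\frac\alpha l\sum_I|I|\Big\{\frac{\cos y_I\operatorname{Re}\Pi_I(y)}{32}-C\alpha-\frac{z}{8|I|^{1/2}}\Big\}.\tag{3.5}$$

Fix $y$ and $j$. The function equal to $\Pi_I(y)-1$ on each $I$ of length $2^j$ is $i\alpha\sum_{|I'|>2^j}\cos y_{I'}\,\Pi_{I'}h_{I'}$. By orthogonality, its mean square modulus on $[0,l]$ is at most $4\alpha^2K=4/25$. Also $E\cos y_I^u\ge1-1/24$. Therefore

$$\frac1l\sum_{|I|=2^j}|I|\,E\big(\cos y_I^u\operatorname{Re}\Pi_I(y^u)\big)\ge\frac{23}{24}-\frac25>\frac12 .$$

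Summing over $j$ in (3.5), we find that the expectation on the right of (3.4) is at least $K^{1/2}/320-C-z$. Hence $EF(\tilde S)\ge cK^{1/2}$ for large $K$. □

LEMMA 3.4. *Let $K\ge K_0$ be an integer, let $L=4^K\le N^{1/2}$, and let $A=[s_0,s_0+L/N]\subset[0,1]$. Then*

$$E\sup_A|X-X(s_0)|\le3L^{1/2},\qquad E\sup_A|Y-Y(s_0)|\le3L^{1/2},\tag{3.6}$$

*and for every joint law of $X$ and $Y$,*

$$P\Big\{\min_\pm\operatorname{av}_A|X\pm Y|<cK^{1/2}\Big\}\le CK^{-1/2}.\tag{3.7}$$

PROOF. Let $X'(t)=X(s_0+t/N)-X(s_0)$ for $0\le t\le L$, and define $Y'$ likewise. By (3.2), their separate laws do not depend on $s_0$. They can be realized, separately, so that

$$E\sup_{t\le L}|X'(t)-\tilde S(t)|\le1,\qquad E\sup_{t\le L}|Y'(t)-W(t)|\le1.\tag{3.8}$$

To see this, take $s_0=0$. In the empirical case, obtain $S$ by replacing the sample size with an independent Poisson variable of mean $N$. In the quantile case, $X'(t)-\tilde S(t)$ is the product of the independent factors $S(t)/S(N)$ and $N-S(N)$. For $Y'$, use $W(t)-tW(N)/N$. Each of the three differences is monotone in $t$ and has absolute mean at most $LN^{-1/2}\le1$ at $t=L$. This proves (3.8), and Doob's inequality gives (3.6).

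With $l=2^K=L^{1/2}$, put $\bar F(f)=l^{-1}\sum_{i=0}^{l-1}F(f(il+\cdot))$. This functional is odd, ignores constants, and satisfies $|\bar F(f)-\bar F(g)|\le8\operatorname{av}_{[0,L]}|f-g|$. For $f=\tilde S$ or $f=W$, its summands are independent and identically distributed, so its variance is at most 49. By (3.8),

$$E|\bar F(X')-EF(\tilde S)|\le15,\qquad E|\bar F(Y')|\le15.$$

These bounds involve only the marginal laws. Under any joint law,

$$8\min_\pm\operatorname{av}_A|X\pm Y|\ge|\bar F(X')|-|\bar F(Y')|.$$

Lemma 3.3 and Markov's inequality now give (3.7). □

**4. Proofs.**

PROOF OF THEOREM 2.1. In the proof of (2.2), constants may depend on $a$ and $\delta$.

*The feedback.* Start from the dyadic scheme of Section 3. Attach to each $I$ a further independent uniform variable $\omega_I$. Let $\gamma_1,\dots,\gamma_J\in[0,1]$ be constants, to be chosen below. Define $R_J=0$ and

$$R_{j-1}=R_j+\sum_{I\text{ of level }j}(\Delta_I-\gamma_j\mu_I)\tau_I,\qquad j=J,\dots,1,$$

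where $\mu_I$ is the value of $R_j$ at the midpoint of $I$. The function $R_j$ is $\mathcal F_j$-measurable and is linear on each interval of level $j$.

For $I$ of level $j\ge1$, put

$$\theta_I=\gamma_j\mu_I/\sigma_j,\qquad\zeta_I=f(\xi_I,\omega_I,\theta_I),$$

with $f$ as in Lemma 3.2. At levels $j\le0$, put $\zeta_I=\xi_I$. Given $\mathcal F_j$, the $\theta_I$ of level $j$ are constants, so the $\zeta_I$ of that level are independent and standard normal. Hence all the $\zeta_I$ are independent and standard normal. Let $Y$ be defined like $Y^0$, with $\zeta_I$ in place of $\xi_I$. Then $N^{-1/2}Y$ is a Brownian bridge.

Since $b_I-\sigma_j\zeta_I=\Delta_I-\gamma_j\mu_I+\sigma_j(\xi_I+\theta_I-\zeta_I)$, we have

$$X-Y=R_0+\sum_{j=1}^JQ_j+R_*,\qquad Q_j=\sigma_j\sum_{I\text{ of level }j}(\xi_I+\theta_I-\zeta_I)\tau_I.\tag{4.1}$$

Here $R_*$ is the difference between $X-Y$ and its linear interpolation on the intervals of level 0. Thus $\|R_*(s)\|_2\le2m_0^{1/2}<3$ for every $s$.

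Let $V_j$ be the average, over the intervals $(s,t]$ of level $j$, of $E(R_j^2(s)+R_j^2(t))/2$. The average of $E\mu_I^2$ over these intervals is at most $V_j$. Passing from $R_j$ to $R_{j-1}$ leaves the endpoint values unchanged and gives the midpoint the value $(1-\gamma_j)\mu_I+\Delta_I$. By Lemma 3.1,

$$V_{j-1}\le\tfrac12V_j+\tfrac12\{(1-\gamma_j)^2V_j+4\}\le(1-\gamma_j/2)V_j+2.\tag{4.2}$$

*The choice of $\gamma_j$.* Let $x_j=2^{j/2}$ and $r=2^{(1-\delta)/2}\in(1,2^{1/2})$. For $j\ge0$, put

$$w_j=x_jG(x_j)\mathbf 1\{x_j\le H\},\qquad\Sigma_j=\frac1{r-1}+\sum_{i=0}^jw_i .$$

We have $w_0=1$ and $w_j\le rw_{j-1}$, whence $\Sigma_j\le r\Sigma_{j-1}$. Comparing sums with integrals gives

$$\Gamma(x_j\wedge H)\le\Sigma_j\le C\Gamma(x_j).\tag{4.3}$$

Since $x_J\le n$, condition (2.1) implies $\Sigma_j^2\ge a^2j/3$ for $j\le J$.

Put $\eta=2(1-r^{-2})\in(0,1)$ and $\beta=6/(a^2(1-\eta))$. For $0\le j\le J$,

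$$v_j:=\beta\Sigma_j^2-2j\ge\eta\beta\Sigma_j^2 .$$

We choose

$$\gamma_j=2\beta(\Sigma_j^2-\Sigma_{j-1}^2)/v_j .$$

The inequality $\Sigma_j\le r\Sigma_{j-1}$ shows that $0\le\gamma_j\le1$. Moreover $(1-\gamma_j/2)v_j+2=v_{j-1}$. Since $V_J=0$, (4.2) gives $V_j\le v_j$ for all $j$. Consequently,

$$V_0\le C,\qquad\gamma_jV_j^{1/2}\le4(\beta/\eta)^{1/2}w_j.\tag{4.4}$$

*The error at a random point.* Let $T$ be uniform on $(0,1)$ and independent of everything else. Let $I_j$ be the interval of level $j$ containing $T$. By convexity and (4.4),

$$\|R_0(T)\|_2\le C,\qquad\|\gamma_j\mu_{I_j}\|_2\le Cw_j.$$

Fix $x\ge1$. By Lemma 3.2 and $\sigma_j\ge x_j/2$,

$$\sum_{j:\,x_j>x}P\{Q_j(T)\ne0\}\le\sum_{j:\,x_j>x}E|\theta_{I_j}|\le C\sum_{j:\,x_j>x}G(x_j)\le CG(x).$$

The last step uses $G(x_j)\le(x/x_j)^\delta G(x)$.

For the remaining levels we use $|Q_j(T)|\le2\sigma_j+\gamma_j|\mu_{I_j}|$ and $\sum_{x_j\le x}2\sigma_j\le5x$. Thus, outside an event of probability at most $CG(x)$, (4.1) gives $|X(T)-Y(T)|\le5x+\Xi$, where

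$$\Xi=|R_0(T)|+|R_*(T)|+\sum_{j:\,x_j\le x}\gamma_j|\mu_{I_j}|.$$

By (4.3), $\|\Xi\|_2\le C\Gamma(x)$. Since $y^2G(y)$ is nondecreasing,

$$\Gamma(x)\le\int_0^\infty\min\{1,x^2G(x)/y^2\}\,dy=2xG(x)^{1/2}.$$

Chebyshev's inequality therefore yields

$$P\{|X(T)-Y(T)|>6x\}\le CG(x).\tag{4.5}$$

*Rotation.* Put $X^*=X(\cdot+T)-X(T)$ and $Y^*=Y(\cdot+T)-Y(T)$. By (3.2), this pair has the correct marginal laws. Our coupling is the one it defines. For each fixed $s$, the point $s+T$ is uniform modulo 1. Hence (4.5) and (3.1) give

$$P\{|D_n(s)|>13x\}\le CG(x)+25x^{-2}\le CG(x).$$

Since $G(x)\le169\,G(13x)$, and $G\ge1/169$ on $[1,13]$, this proves (2.2).

Finally, if $x_j>H$, then $\gamma_j=0$, and $\zeta_I=\xi_I$ at level $j$. Hence $\sup|Y-Y^0|\le\sum_{x_j\le H}2\sigma_j\le5H$. In the empirical case it follows that

$$\sup|D_n|\le2\sup|X-Y^0|+10H,$$

and Theorem 3.1 gives (2.3). □

PROOF OF THEOREM 2.2. By increasing $C$, we may assume that $x$ is large. Let $K$ be the largest integer with $L=4^K\le x^{1/2}$. Then $K^{1/2}\asymp\lambda(x)$, $L\le N^{1/2}$ and $L/N\le|A|$. Choose intervals of length $L/N$ in $A$, with disjoint interiors, that cover at least half of $A$.

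Call such an interval $A'$ *good* if $\operatorname{av}_{A'}|X-Y|\ge cK^{1/2}$ and the oscillation of $X-Y$ on $A'$ is at most $x/2$. By Lemma 3.4, each interval fails to be good with probability at most

$$CK^{-1/2}+CL^{1/2}/x\le C/\lambda(x).$$

On a good interval, either $|X-Y|\le x$ throughout or $|X-Y|\ge x/2$ throughout. In both cases $\operatorname{av}_{A'}(|X-Y|\wedge x)\ge c\lambda(x)$.

By Markov's inequality, at least half of the intervals are good with probability at least $1-C/\lambda(x)$. This proves (2.4) with $X-Y$ in place of $D_n$. By (3.1), $E\operatorname{av}_A|\varepsilon D_n-(X-Y)|\le5$, so one more use of Markov's inequality completes the proof. □

PROOF OF COROLLARY 2.1. The function $G(x)=1/(x\lambda(x))$ belongs to $\mathcal G_{1/2}$, and its $\Gamma$ is $2\lambda-1\ge\lambda$. Thus Theorem 2.1 with $H=n$ gives (2.5). It also gives sufficiency in (ii), since the condition there implies $\inf_{x\ge1}\Gamma(x)/\lambda(x)>0$.

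Conversely, Theorem 2.2 and Fatou's lemma show that, for every sequence of couplings and all large $x$,

$$\int_0^x\limsup_n\sup_sP\{|D_n(s)|>y\}\,dy\ge\limsup_nE\int_0^1(|D_n(s)|\wedge x)\,ds\ge c\lambda(x).$$

This proves the remaining assertions. □

PROOF OF THEOREM 2.3. Let $g(x)=x$ for $0\le x\le1$, and $g(x)=2\lambda(x)-1$ for $x\ge1$. Let $\Psi$ be the measure on $(0,\infty]$ for which $\Psi(y,\infty]$ is the right derivative of $\phi$ at $y$. Then

$$\phi(y)=\int(y\wedge x)\,\Psi(dx),\qquad\Lambda_\phi(t)=\int_0^tg'(y)\phi'(y)\,dy=\int g(x\wedge t)\,\Psi(dx).\tag{4.6}$$

Since $g'\phi'$ is nonincreasing, $\Lambda_\phi(4t)\le4\Lambda_\phi(t)$.

For the coupling in (2.5), we have $E(|D_n(s)|\wedge x)\le Cg(x)$. If $ns\ge1$, then (3.1) gives $ED_n^2(s)\le Cns$, and so

$$E|D_n(s)|\le E(|D_n(s)|\wedge ns)+ED_n^2(s)/(ns)\le Cg(ns).$$

Hence $E(|D_n(s)|\wedge x)\le Cg(x\wedge ns)$ for $0<x\le\infty$. By (4.6), $E\phi(|D_n(s)|)\le C\Lambda_\phi(ns)$, which proves the upper bound.

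Now take any coupling, and let $k_0$ be so large that the right side of (2.4) is at most $1/2$ for $x\ge k_0$. If $n|A|\ge k_0$, then

$$E\operatorname{av}_A(|D_n|\wedge x)\ge cg(x\wedge n|A|),\qquad0<x\le\infty.$$

For $k_0\le x\le n|A|$ this follows from Theorem 2.2. For larger $x$ it follows by monotonicity. For $x<k_0$, use $y\wedge x\ge(x/k_0)(y\wedge k_0)$ and $g(x)\le x$.

By (4.6), $E\operatorname{av}_A\phi(|D_n|)\ge c\Lambda_\phi(n|A|)$. Divide $[k/n,1/2]$ into intervals $A=[s_1,s_2]$ with $2\le s_2/s_1\le4$. On each of them $q$ varies by a factor of at most $\kappa$, and $\Lambda_\phi(ns)\le4\Lambda_\phi(n|A|)$. Summing over these intervals proves the lower bound. □

PROOF OF COROLLARY 2.2. Under (2.5), formula (4.6) gives $E\phi(|D_n(s)|)\le C\Lambda_\phi(\infty)$ for all $s$. This proves the first claim.

Suppose that $\Lambda_\phi(\infty)=\infty$, and fix $t\ge1$. For $n\ge t$, let $\Psi_n$ be the finite measure $\lambda(x\wedge n)\Psi(dx)$ on $[t,\infty]$. Its total mass tends to infinity, because $\int_{(0,t)}g\,d\Psi\le\phi(t)<\infty$.

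Consider the random set of $x\ge t$ for which $\int_0^1(|D_n|\wedge x)<c\lambda(x\wedge n)$. By (2.4), Fubini's theorem and Markov's inequality, this set carries more than half of $\Psi_n$ with probability at most $2C/\lambda(t)$. Off that event, (4.6) gives

$$\int_0^1\phi(|D_n|)\ge c\,\Psi_n[t,\infty]/2.$$

Let $n\to\infty$ and then $t\to\infty$. □

PROOF OF THEOREM 2.4. Let $H=1+\log n$ and

$$G(x)=\max\big\{x^{-1},\ \min\big((Hx)^{-1/4},\,H^{3/2}x^{-2}\big)\big\}.$$

Then $G\in\mathcal G_{1/4}$. We have $\Gamma(x)\ge1+\log x\ge\lambda(x)$ and $\Gamma(H)\ge HG(H)\ge H^{1/2}=\lambda(n)$. Thus (2.1) holds with $a=1$, and (2.3) gives (1.2).

For $1/2\le p<1$, (2.2) yields

$$E|D_n(s)|^p\le1+C\int_1^\infty x^{p-1}G(x)\,dx\le C(p)(1+H^{p-1/2}).$$

Jensen's inequality covers $p<1/2$. This proves (2.8).

For $p>1/2$, (2.9) follows from

$$\int_0^1|D_n|^p\ge\big(\sup|D_n|\big)^{p-1}\int_0^1|D_n|$$

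and Theorem 2.2 with $A=[0,1]$ and $x=n$. For $p\le1/2$, use $|D_n|^p\ge x^{p-1}(|D_n|\wedge x)$ and apply Theorem 2.2 with $x$ fixed but arbitrarily large. □

PROOF OF THEOREM 2.5. For the upper bound we use the unmodified pair $(X,Y^0)$. It satisfies (4.1) with all $\gamma_j=0$ and $Q_j=0$. If $s\in I$ and $I$ has level $j$, then $\tau_I(s)\le\min(1,2Ns/m_j)$. The $\Delta_I$ of different levels are orthogonal. Lemma 3.1 and (3.1) therefore give

$$\|D_n(s)\|_2\le C\lambda(ns),\qquad1/n\le s\le1/2.$$

In the same range, $\|Z_n(s)\|_r\le C(r)s^{1/2}$ for every $r\ge2$. For $e_n$ this is Rosenthal's inequality. For $u_n$ it follows from the independence of $U_{i,n}$ and $S(N)$, which gives

$$\|U_{i,n}-i/N\|_r=\|\tilde S(i)-i\tilde S(N)/N\|_r\big/\|S(N)\|_r\le C(r)i^{1/2}/N.$$

By the mean value theorem and the Cauchy–Schwarz inequality,

$$E\big||Z_n(s)|^p-|B_n(s)|^p\big|\le C(p)\,n^{-1/2}s^{(p-1)/2}\lambda(ns).$$

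This proves the upper bound.

For the lower bound, take any coupling. Divide $[k/n,1/2]$ into intervals $[s_1,s_2]$ with $2\le s_2/s_1\le4$, and fix one of them. Let $K$ be the largest integer with $L=4^K\le(ns_1)^{1/2}$, so that $K^{1/2}\asymp\lambda(ns_1)$. Let $A=[s_0,s_0+L/N]\subset[s_1,s_2]$ and $y=(Ns_1)^{1/2}/100$.

Since $\operatorname{Var}Y(s_0)\ge Ns_1/2$, we have $P\{|Y(s_0)|<10y\}<1/8$. If $k_0$ is large, Lemma 3.4 shows that with probability at least $3/4$ all of the following hold:

$$|Y(s_0)|\ge10y,\qquad\sup_A|X-X(s_0)|\le y,\qquad\sup_A|Y-Y(s_0)|\le y,$$

$$\min_\pm\operatorname{av}_A|X\pm Y|\ge cK^{1/2}.$$

On this event $Y$ has constant sign on $A$, and $|Y|\ge9y$ there. If $|X(s_0)|>y$, then $X$ also has constant sign on $A$, so $\big||X|-|Y|\big|=|X\pm Y|$ with one choice of sign throughout. Otherwise $\big||X|-|Y|\big|\ge7y$ on $A$. In both cases $\operatorname{av}_A\big||X|-|Y|\big|\ge cK^{1/2}$.

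By (3.1) and Markov's inequality, again for large $k_0$, we have with probability at least $1/2$,

$$\operatorname{av}_A\big||Z_n|-|B_n|\big|\ge cn^{-1/2}\lambda(ns_1)\quad\text{and}\quad\inf_A|B_n|\ge cs_1^{1/2}.$$

For $u,v\ge0$ and $p\ge1$, we have $|u^p-v^p|\ge v^{p-1}|u-v|$. It follows that

$$E\operatorname{av}_A\big||Z_n|^p-|B_n|^p\big|\ge c(p)\,n^{-1/2}s_1^{(p-1)/2}\lambda(ns_1).$$

Intervals $A$ of this form with disjoint interiors cover at least half of $[s_1,s_2]$. Summing over them, and then over the intervals $[s_1,s_2]$ with the help of (2.6), proves the lower bound in (2.10). □
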